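\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}
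\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Gaussian smoothing estimator with dimension-free variance:\\
$2p$ real evaluations are necessary and sufficient\\ for derivatives of order $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein estimators recover all derivatives of a given order $p$ from one set of function values, but their variance may blow up for small step sizes.
Fang, Wang, Zeng, and Zhou recently removed this blow-up for analytic functions by evaluating at complex points.
Measured against the squared Frobenius norm of the derivative tensor, their limiting variance can still grow like $d^{\lfloor p/2\rfloor}$ in dimension $d$.
We construct an estimator from $2p$ real evaluations at the vertices of a random planar polygon.
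For every step size, and for every function with $p$ weak derivatives that are square integrable under the smoothing law, it is unbiased for the smoothed derivative, and its normalized variance is at most $2\cdot4^p$ in every dimension.
Randomizing the radius reduces the bias to $\mathcal{O}(\sigma^n)$ in the step size $\sigma$, for any even $n$, under $C^{p+n}$ smoothness and with no further evaluations.
The number $2p$ is optimal: with fewer real evaluations, even adaptive and nonlinear methods lose the factor $d^{\lfloor p/2\rfloor}$.
For analytic functions we also give a complex variant with no bias at all.
\end{abstract}

\section{Introduction}\label{sec_intro}

Training a physics-informed neural network (PINN)~\cite{Raissi} requires the derivatives of the network at many collocation points.
A function of $d$ variables has about $d^p/p!$ derivatives of order $p$, so this step is expensive for high-order equations in many variables.
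Several recent methods lower the cost by reducing a differential operator to directional derivatives, chosen at random~\cite{HuHTE,Shi} or through an algebraic decomposition~\cite{FangZeng}.

Gaussian smoothing avoids differentiating the network altogether~\cite{He,HuBias}.
By Stein's identity~\cite{Stein}, each derivative of the smoothed function is a weighted mean of function values.
Only the weight depends on the derivative, so one set of evaluations serves every differential operator.
The same estimators appear in zeroth-order optimization~\cite{BG,Qiu} and in black-box PDE solvers~\cite{Jia}.

Their weakness is the variance, which depends on both the step size $\sigma$ and the dimension.
Boundedness as $\sigma\to0$ is obtained by antithetic sampling for $p\le2$~\cite{BG,He} and by a complex step for $p=1$~\cite{JYK}.
Fang, Wang, Zeng, and Zhou~\cite{FWZZ} obtained it for all $p$ with their Rotationally Symmetric Stein Estimator (RSSE).
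For a bounded, locally analytic function on $\Cx^d$, sampled at the base point and at $n\ge p$ complex points, they prove that the bias is $\mathcal{O}(\sigma^n)$ and that the variance is within $\mathcal{O}(\sigma^n)$ of a finite limit.
This limit, however, contains the traces of the derivative tensor, which can inflate it by a factor of order $d^{\lfloor p/2\rfloor}$.
Good dependence on $d$ is known at low orders.
Shamir~\cite{Shamir} proved it for a symmetric two-point gradient estimator and Lipschitz functions.
Feng and Wang~\cite{FengWang} proved it for the leading variance term of the four-point Hessian estimator of~\cite{Wang}, assuming six derivatives.
The direct extension of that rule, a mixed difference in $p$ independent directions, takes $2^p$ evaluations.

We show that $2p$ evaluations are enough.
Instead of rotating the step size in the complex plane, we rotate the Gaussian direction inside a random real plane, and call the result the Polygonal Stein Estimator (PSE).
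Our results improve the main theorem of~\cite{FWZZ} as follows.
\begin{itemize}
\item \textbf{Dimension-free variance without analyticity.}
The second moment of the PSE is at most $2\cdot4^p$ times the squared Frobenius norm of the operator times the mean squared Frobenius norm of the $p$-th derivative.
This holds for all $\sigma$ and $d$, with no remainder term, and needs only $p$ weak derivatives (Theorem~\ref{thm_main}).
\item \textbf{High-order or zero bias.}
Both $\mathcal{O}(\sigma^n)$ conclusions of~\cite{FWZZ} hold with real evaluations and finite smoothness (Theorem~\ref{thm_high}).
Under the hypotheses and the evaluation count of~\cite{FWZZ}, a complex variant has zero bias, and its variance converges at the rate $\sigma^{2n}$ to a limit that never exceeds theirs (Theorem~\ref{thm_complex}).
\item \textbf{Optimal number of evaluations.}
For fixed $N$, the best variance constant of any method with $N$ real evaluations is infinite if $N\le p$, of order $d^{\lfloor p/2\rfloor}$ if $p<N<2p$, and of order one if $N\ge2p$ (Theorem~\ref{thm_lower}).
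\end{itemize}

Section~\ref{sec_prelim} fixes the notation and collects the facts we need on smoothing and Hermite polynomials.
The estimators are constructed in Section~\ref{sec_method}, and all upper and lower bounds are proved in Section~\ref{sec_theory}.
Section~\ref{sec_examples} compares the PSE with the RSSE in closed form, and Section~\ref{sec_concl} gives a summary.

\section{Preliminaries}\label{sec_prelim}

After setting up tensor notation, we state the result of~\cite{FWZZ} and recall the real and complex Hermite polynomials.

\subsection{Notation}

Fix integers $d,p\ge1$ and a base point $\bx\in\R^d$, and put $q:=\lfloor p/2\rfloor$.
Multi-indices $\alpha,\beta\in\mathbb{N}_0^d$ are used in the usual way, and $\mathbf{e}_i$ is the $i$-th unit vector.
For a tuple $I=(i_1,\dots,i_k)\in[d]^k$, where $[d]:=\{1,\dots,d\}$, we write $z_I:=z_{i_1}\cdots z_{i_k}$ and $\partial_I:=\partial_{i_1}\cdots\partial_{i_k}$, and likewise for other commuting operators.
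The tensor with entries $\partial_Iu$ is $\nabla^ku$.
Falling and rising factorials are $a^{\underline{k}}:=a(a-1)\cdots(a-k+1)$ and $a^{\overline{k}}:=a(a+1)\cdots(a+k-1)$.

Let $\cS_p$ be the space of real symmetric tensors of order $p$.
Its dimension is $d_p:=d^{\overline{p}}/p!$.
Tensors carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$.
Each $A\in\cS_p$ defines a polynomial and a differential operator,
\begin{equation*}
A(\bz):=\sum_{I\in[d]^p}A_Iz_I,\qquad L_Au:=\langle A,\nabla^pu\rangle .
\end{equation*}
The derivative $\partial^\alpha$ with $|\alpha|=p$ corresponds to $A(\bz)=\bz^\alpha$, for which $|A|^2=\alpha!/p!\le1$.
When $u$ is smooth enough near $\bx$, we set $T_k(\bz):=\sum_{|\beta|=k}\partial^\beta u(\bx)\bz^\beta/\beta!$.
The space of real polynomials on $\R^d$ of degree at most $k$ is $\Pi_k$.

The vectors $\bxi,\bmeta\sim\mathcal{N}(0,I_d)$ are independent, and
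\begin{equation*}
\bzeta:=\bxi+\ii\bmeta,\qquad \bZ:=\bzeta/\sqrt2 .
\end{equation*}
The law of $\bZ$ is invariant under multiplication by $e^{\ii\theta}$, and $\E[\bZ^\alpha\overline{\bZ}{}^\beta]=\alpha!\,\delta_{\alpha\beta}$.
For a scalar or tensor random variable $X$, we write $\|X\|:=(\E|X|^2)^{1/2}$ and $\Var[X]:=\|X-\E X\|^2$.

\subsection{Gaussian smoothing and derivative estimation}\label{sec_rsse}

Let $u_\sigma(\bx):=\E[u(\bx+\sigma\bxi)]$.
For sufficiently regular $u$, Stein's identity reads
\begin{equation}\label{eq_stein}
L_Au_\sigma(\bx)=\E[(L_Au)(\bx+\sigma\bxi)]=\sigma^{-p}\,\E[H_A(\bxi)\,u(\bx+\sigma\bxi)],
\end{equation}
where $H_A$ is obtained from $A(\bz)$ by replacing each $\bz^\alpha$ with the probabilists' Hermite polynomial $H_\alpha$.
With $\sigma_j:=\sigma e^{2\pi\ii j/n}$, the RSSE is
\begin{equation}\label{eq_rsse}
\mathcal{E}_\sigma[u]:=\frac{H_A(\bxi)}{n}\sum_{j=1}^n\sigma_j^{-p}\bigl(u(\bx+\sigma_j\bxi)-u(\bx)\bigr).
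\end{equation}
Suppose that $u:\Cx^d\to\Cx$ is measurable, bounded, real on $\R^d$, and analytic in the complex ball of radius $r$ about $\bx$.
For $L_A=\partial^\alpha$, $n\ge p$, and $0<\sigma<r\min\{1/(8\sqrt d),1/(4\sqrt{2p+n})\}$, \cite[Theorem~4.2]{FWZZ} states that
\begin{equation}\label{eq_old}
\bigl|\E\,\mathcal{E}_\sigma[u]-L_Au(\bx)\bigr|\le C_{\mathrm E}\sigma^n,\qquad
\bigl|\Var[\mathcal{E}_\sigma[u]]-V_0\bigr|\le C_{\mathrm V}\sigma^n .
\end{equation}
The constants depend on $d$, and the limiting variance is
\begin{equation}\label{eq_V0}
V_0:=\Var[H_A(\bxi)T_p(\bxi)].
\end{equation}
We use \eqref{eq_old} only for comparison.

\subsection{Hermite polynomials}\label{sec_hermite}

The following facts are standard; see~\cite{Janson}.
The $H_\alpha$ form an orthogonal basis of $L^2(\mathcal{N}(0,I_d))$ with $\E[H_\alpha(\bxi)^2]=\alpha!$, and $H_\alpha(\by)-\by^\alpha$ has degree less than $|\alpha|$.
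They satisfy $\partial_iH_\alpha=\alpha_iH_{\alpha-\mathbf{e}_i}$ and $H_{\alpha+\mathbf{e}_i}=y_iH_\alpha-\partial_iH_\alpha$.
Moreover,
\begin{equation}\label{eq_hermite}
H_A(\bxi)=\E[A(\bzeta)\mid\bxi],\qquad \E[H_A(\bxi)^2]=\E|A(\bZ)|^2=p!\,|A|^2 .
\end{equation}

We also need the complex Hermite polynomials of It\^o~\cite{Ito}.
Let $\cQ$ be the space of complex polynomials in $(\bz,\overline{\bz})$, with inner product $\langle F,G\rangle:=\E[F(\bZ)\overline{G(\bZ)}]$ and norm $\|\cdot\|$.
Put $D_i:=\partial/\partial z_i$ and $\bar D_i:=\partial/\partial\bar z_i$.
Integration by parts gives the adjoints
\begin{equation}\label{eq_adjoint}
D_i^*=z_i-\bar D_i,\qquad \bar D_i^*=\bar z_i-D_i .
\end{equation}
These operators commute, except that $[D_i,D_i^*]=[\bar D_i,\bar D_i^*]=1$.
Hence the polynomials $H_{\alpha,\beta}:=(D^*)^\alpha(\bar D^*)^\beta1$ form an orthogonal basis of $\cQ$, with $\|H_{\alpha,\beta}\|^2=\alpha!\beta!$, $D_iH_{\alpha,\beta}=\alpha_iH_{\alpha-\mathbf{e}_i,\beta}$, and $\bar D_iH_{\alpha,\beta}=\beta_iH_{\alpha,\beta-\mathbf{e}_i}$.
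Let $\cQ_{a,b}$ be the span of those with $|\alpha|=a$ and $|\beta|=b$.
On this space $\sum_iD_i^*D_i=a$ and $\sum_i\bar D_i^*\bar D_i=b$, so induction on $k$ gives
\begin{equation}\label{eq_number}
\sum_{J\in[d]^k}\|D_JF\|^2=a^{\underline{k}}\|F\|^2,\qquad
\sum_{J\in[d]^k}\|\bar D_JF\|^2=b^{\underline{k}}\|F\|^2,\qquad F\in\cQ_{a,b}.
\end{equation}

We say that $F\in\cQ$ has \emph{frequency} $\ell\in\mathbb{Z}$ if $F(e^{\ii\theta}\bz)=e^{\ii\ell\theta}F(\bz)$ for all $\theta$.
The polynomials of frequency $\ell$ form the space $\bigoplus_{a-b=\ell}\cQ_{a,b}$.
Every $F\in\cQ$ is a finite orthogonal sum $\sum_\ell F_\ell$ of such components, and $F_{-\ell}=\overline{F_\ell}$ if $F$ is real-valued.

\section{Method}\label{sec_method}

We begin by writing Stein's identity in a rotation-invariant form.
Averaging over finitely many rotations then gives the PSE, from which we derive variants with smaller bias.

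\subsection{Basic expansion}

By \eqref{eq_hermite}, the Hermite weight in \eqref{eq_stein} may be replaced by $\re A(\bzeta)$:
\begin{equation}\label{eq_lift}
L_Au_\sigma(\bx)=\sigma^{-p}\,\E\bigl[\re A(\bzeta)\;u(\bx+\sigma\re\bzeta)\bigr].
\end{equation}
The expectation is unchanged when $\bzeta$ is replaced by $e^{\ii\theta}\bzeta$.
The direction then moves along the real ellipse $\re(e^{\ii\theta}\bzeta)=\bxi\cos\theta-\bmeta\sin\theta$, and $A(\bzeta)$ is multiplied by $e^{\ii p\theta}$.
On this ellipse, the Taylor term of degree $k\ge1$ is
\begin{equation}\label{eq_trig}
T_k\bigl(\re(e^{\ii\theta}\bzeta)\bigr)=2^{-k}\bigl(e^{\ii k\theta}T_k(\bzeta)+e^{-\ii k\theta}T_k(\overline{\bzeta})\bigr)
+\bigl(\text{multiples of }e^{\ii\ell\theta}\text{ with }|\ell|\le k-2\bigr).
\end{equation}
Filtering out the frequencies $|\ell|<p$ therefore does two things.
It removes the terms of degree less than $p$, which cause the blow-up in $\sigma$.
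It also replaces $T_p(\bxi)$ by a multiple of $T_p(\bZ)$, whose second moment $|\nabla^pu(\bx)|^2/p!$ involves no traces.

\subsection{PSE}

Let $N\ge2p$ and $\omega:=e^{2\pi\ii/N}$.
For $\sigma\in\R\setminus\{0\}$, the PSE is
\begin{equation}\label{eq_pse}
\cP_\sigma[u]:=\frac{1}{N\sigma^p}\sum_{j=1}^N\re A(\omega^j\bzeta)\;u\bigl(\bx+\sigma\re(\omega^j\bzeta)\bigr).
\end{equation}
It is linear in $A$, and its $N$ nodes are real and do not depend on $A$.
For $N=2p$ it is an alternating sum:
\begin{equation}\label{eq_alt}
\cP_\sigma[u]=\frac{\re A(\bxi+\ii\bmeta)}{2p\,\sigma^p}\sum_{j=1}^{2p}(-1)^j\,
u\Bigl(\bx+\sigma\bxi\cos\frac{\pi j}{p}-\sigma\bmeta\sin\frac{\pi j}{p}\Bigr).
\end{equation}
From now on,
\begin{equation*}
\kappa:=2\ \text{ if }N=2p,\qquad \kappa:=1\ \text{ if }N>2p .
\end{equation*}
An integer $\ell\in[-p,p]$ is congruent to $p$ modulo $N$ only if $\ell=p$, or $\ell=-p$ and $N=2p$.
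By \eqref{eq_trig}, for $u\in\Pi_p$ and every $\sigma$ the PSE thus equals
\begin{equation}\label{eq_P0}
\cP_0[u]:=\re\bigl[A(\overline{\bZ})\bigl(T_p(\bZ)+(\kappa-1)T_p(\overline{\bZ})\bigr)\bigr].
\end{equation}
We take \eqref{eq_P0} as the definition of $\cP_0[u]$ for every $u$ that is $C^p$ near $\bx$.

\begin{remark}[Connection to low-order estimators]
For $p=1$, \eqref{eq_alt} is the antithetic gradient estimator, whose spherical version is analyzed in~\cite{Shamir}.
For $p=2$, it is a mixed central difference in the directions $(\bxi\pm\bmeta)/2$, and hence the Gaussian version of the four-point estimator in~\cite{Wang,FengWang}.
For $p\ge3$, it has fewer nodes than a $p$-fold mixed difference.
\end{remark}

\begin{remark}[Connection to classical constructions]
Roots-of-unity filters for differentiation go back to Lyness and Moler~\cite{LM}, and the idea of applying them to Stein estimators is from~\cite{FWZZ}.
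Averages of polynomials over regular polygons were studied by Walsh~\cite{Walsh}.
The rotation of two independent Gaussian vectors is the device used in the Maurey--Pisier proof of Gaussian concentration~\cite{Pisier}.
\end{remark}

To raise the order of the bias, we use Richardson extrapolation.
For an even integer $n=2m\ge2$, put
\begin{equation*}
c_k:=(-1)^{k+1}\binom{n}{m+k}\Big/\binom{n}{m}\quad(1\le|k|\le m),\qquad \Lambda:=\sum_{1\le|k|\le m}|c_k| .
\end{equation*}
Let $K$ be independent of $\bzeta$, with $\mathbb{P}(K=k)=|c_k|/\Lambda$.
Using the same $\bzeta$ for all radii, define
\begin{equation}\label{eq_rich}
\overline{\cP}_\sigma[u]:=\sum_{1\le|k|\le m}c_k\,\cP_{k\sigma}[u],\qquad
\widetilde{\cP}_\sigma[u]:=\Lambda\sgn(c_K)\,\cP_{K\sigma}[u].
\end{equation}
The first estimator takes at most $nN$ evaluations.
The second takes only $N$, whatever the value of $n$; its signed random radius is in the spirit of the kernel estimators of Polyak and Tsybakov~\cite{PT}.

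If complex evaluations are available, $T_p$ can be evaluated in a complex direction directly.
Let $\bW:=\bZ/|\bZ|$, let $n\ge p$ be any integer, and let $\sigma_j$ be as in \eqref{eq_rsse}.
We set
\begin{equation}\label{eq_cse}
\mathcal{C}_\sigma[u]:=\frac{d^{\overline{p}}A(\overline{\bW})}{n}\sum_{j=1}^n\sigma_j^{-p}\bigl(u(\bx+\sigma_j\bW)-u(\bx)\bigr).
\end{equation}
This combines the filter of~\cite{FWZZ} with the Cauchy formula on the ball~\cite[Chapter~3]{Rudin}, and it has the same $n+1$ terms as \eqref{eq_rsse}.

\subsubsection{Applications to PINNs}

The PINN loss in~\cite{FWZZ} multiplies two independent estimates of the residual, and the PSE can be inserted there without other changes.
One polygon with $N\ge2p$ vertices serves all derivatives of orders $1,\dots,p$, because only the weights in \eqref{eq_pse} change.
The network is evaluated in real arithmetic, and its activation need not be analytic.
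For example, networks with the activation $\max\{t,0\}^p$ satisfy Assumption~\ref{assu} below.

\section{Theoretical properties}\label{sec_theory}

We first bound the variance of the PSE, then treat the variants \eqref{eq_rich} and \eqref{eq_cse}, and finally prove the lower bounds.

\subsection{Dimension-free variance}

\begin{assumption}\label{assu}
The step size $\sigma\neq0$ is given.
The Borel function $u:\R^d\to\R$ has weak derivatives up to order $p$, and $\E|\nabla^ku(\bx+\sigma\bxi)|^2<\infty$ for $0\le k\le p$.
\end{assumption}

Our main theorem bounds the second moment in terms of the $p$-th derivative alone, with a constant that depends on neither $d$ nor $\sigma$.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{assu} hold.
For every $N\ge2p$ and $A\in\cS_p$,
\begin{align}
\E\,\cP_\sigma[u]&=\E[(L_Au)(\bx+\sigma\bxi)],\label{eq_mean}\\
\E\bigl[\cP_\sigma[u]^2\bigr]&\le\kappa\,4^p\,|A|^2\;\E|\nabla^pu(\bx+\sigma\bxi)|^2 .\label{eq_var}
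\end{align}
\end{theorem}

\begin{proof}
Put $f(\by):=\sigma^{-p}u(\bx+\sigma\by)$, so that $\nabla^pf(\by)=\nabla^pu(\bx+\sigma\by)$.
We prove a weighted inequality for high frequencies, apply it to polynomial $f$, and then pass to the limit.

\step{(i) A Hardy-type inequality}
We claim that every $F\in\cQ$ of frequency $\ell\ge p$ satisfies
\begin{equation}\label{eq_hardy}
\|A(\overline{\bz})F\|^2\le4^p|A|^2\sum_{J\in[d]^p}\|D_JF\|^2 .
\end{equation}
By \eqref{eq_adjoint}, multiplication by $\bar z_i$ equals $D_i+\bar D_i^*$, and all the operators $D_i,\bar D_j^*$ commute.
Since $A$ is symmetric, multiplication by $A(\overline{\bz})$ equals
\begin{equation*}
\sum_{k=0}^p\binom pkU_k,\qquad U_k:=\sum_{I\in[d]^{p-k}}\sum_{J\in[d]^k}A_{IJ}\,\bar D_I^*D_J .
\end{equation*}
Let $a-b=\ell$.
Then $U_k$ maps $\cQ_{a,b}$ into $\cQ_{a-k,b+p-k}$.
For $F$ in the former space and $G$ in the latter, the Cauchy--Schwarz inequality and \eqref{eq_number} give
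\begin{equation*}
|\langle U_kF,G\rangle|^2\le\Bigl(\sum_{I,J}|A_{IJ}|\,\|D_JF\|\,\|\bar D_IG\|\Bigr)^2
\le|A|^2\,a^{\underline{k}}\,(b+p-k)^{\underline{p-k}}\,\|F\|^2\|G\|^2 .
\end{equation*}
The hypothesis $\ell\ge p$ means $b+p\le a$, so
$a^{\underline{k}}(b+p-k)^{\underline{p-k}}\le a^{\underline{k}}(a-k)^{\underline{p-k}}=a^{\underline{p}}$.
Using \eqref{eq_number} again, we get
\begin{equation}\label{eq_Uk}
\|U_kF\|^2\le|A|^2\sum_{J\in[d]^p}\|D_JF\|^2,\qquad F\in\cQ_{a,b}.
\end{equation}
Each of the operators $U_k$ and $D_J$ sends distinct spaces $\cQ_{a,b}$ to orthogonal spaces.
Hence \eqref{eq_Uk} holds for all $F$ of frequency $\ell$.
The triangle inequality and $\sum_k\binom pk=2^p$ yield \eqref{eq_hardy}.

\step{(ii) The second moment for polynomials}
Suppose that $f$ is a polynomial.
Define the real-valued elements of $\cQ$
\begin{equation*}
g(\bz):=f\bigl((\bz+\overline{\bz})/\sqrt2\bigr),\qquad
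h^J(\bz):=(\partial_Jf)\bigl((\bz+\overline{\bz})/\sqrt2\bigr),\quad J\in[d]^p .
\end{equation*}
The chain rule gives $D_Jg=2^{-p/2}h^J$.
As $D_J$ lowers the frequency by $p$,
\begin{equation}\label{eq_shift}
D_Jg_\ell=2^{-p/2}h^J_{\ell-p}.
\end{equation}
Since $A$ has real entries, $\cP_\sigma[u]=\re Y$, where
\begin{equation*}
Y:=\frac1N\sum_{j=1}^N\overline{A(\omega^j\bzeta)}\,g(\omega^j\bZ)=2^{p/2}A(\overline{\bZ})\sum_{\ell\in p+N\mathbb{Z}}g_\ell(\bZ).
\end{equation*}
The summands $A(\overline{\bz})g_\ell$ have distinct frequencies and are therefore orthogonal.
Because $N\ge2p$, every $\ell\in p+N\mathbb{Z}$ satisfies $|\ell|\ge p$.
Because $g$ is real, $|g_\ell|=|g_{|\ell|}|$ pointwise.
Thus \eqref{eq_hardy} and \eqref{eq_shift} give
\begin{equation}\label{eq_Y}
\E|Y|^2=2^p\sum_{\ell\in p+N\mathbb{Z}}\|A(\overline{\bz})g_{|\ell|}\|^2
\le4^p|A|^2\sum_{J\in[d]^p}\ \sum_{\ell\in p+N\mathbb{Z}}\|h^J_{|\ell|-p}\|^2 .
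\end{equation}
For $\ell\le-p$ we have $\|h^J_{|\ell|-p}\|=\|h^J_{\ell+p}\|$, since $h^J$ is real.
The indices $\ell-p\ge0$ (for $\ell\ge p$) and $\ell+p\le0$ (for $\ell\le-p$) are all distinct, except that $0$ occurs twice when $N=2p$.
The inner sum in \eqref{eq_Y} is therefore at most $\kappa\|h^J\|^2=\kappa\,\E[\partial_Jf(\bxi)^2]$.
Summing over $J$ proves \eqref{eq_var} for polynomials.

\step{(iii) The mean and the general case}
Now let $f$ be as in Assumption~\ref{assu}.
Integrate by parts against $H_\beta$ times the Gaussian density times a cutoff $\chi(\by/R)$, where $\chi\in C_c^\infty$ equals $1$ near $0$, and let $R\to\infty$.
Dominated convergence gives $\E[\partial_if(\bxi)H_\beta(\bxi)]=\E[f(\bxi)H_{\beta+\mathbf{e}_i}(\bxi)]$.
By iteration,
\begin{equation}\label{eq_ibp}
\E[\partial^\alpha f(\bxi)H_\beta(\bxi)]=\E[f(\bxi)H_{\alpha+\beta}(\bxi)],\qquad|\alpha|\le p .
\end{equation}
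Each summand of \eqref{eq_pse} is integrable, and $\omega^j\bzeta$ has the law of $\bzeta$.
By \eqref{eq_hermite}, $\E\,\cP_\sigma[u]=\E[H_A(\bxi)f(\bxi)]$, and \eqref{eq_ibp} with $\beta=0$ gives \eqref{eq_mean}.

Let $f_k$ be the Hermite expansion of $f$ truncated at degree $k\ge p$.
By \eqref{eq_ibp}, $\nabla^pf_k$ is the expansion of $\nabla^pf$ truncated at degree $k-p$, so $\|\nabla^pf_k(\bxi)\|\le\|\nabla^pf(\bxi)\|$.
Along a subsequence, $f_k\to f$ almost everywhere.
Each $\re(\omega^j\bzeta)$ is standard Gaussian, so the corresponding estimators converge almost surely.
Step (ii) and Fatou's lemma now give \eqref{eq_var}.
\end{proof}

\begin{remark}[Size of the constant]
The base $4$ in \eqref{eq_var} cannot be lowered for the PSE.
Take $d=1$, $A(z)=z^p$, $u(y)=y^p/p!$, and $N>2p$.
Then \eqref{eq_P0} gives $\cP_\sigma[u]=|Z|^{2p}/p!$, whose second moment is $\binom{2p}{p}\ge4^p/(2\sqrt p)$.
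Note also that ``dimension-free'' refers to the constant in \eqref{eq_var}.
The two Frobenius norms may themselves grow with $d$.
They give the natural scale because $\sup_{|A|=1}|L_Au|=|\nabla^pu|$.
\end{remark}

\subsection{High-order and zero bias}

The next theorem recovers both rates in \eqref{eq_old} from real evaluations.
The hypothesis of part (b) holds for every $n$ under the assumption of~\cite{FWZZ}.

\begin{theorem}\label{thm_high}
Let $N\ge2p$, $A\in\cS_p$, and $n=2m\ge2$.
\begin{itemize}
\item[\textup{(a)}]
Let $u\in C^{p+n}(\R^d)$, with all derivatives of orders $0,\dots,p+n$ growing at most polynomially.
For $\sigma>0$, put
\begin{equation*}
M_j:=\sup_{|t|\le m\sigma}\bigl\|\bigl((\bxi\cdot\nabla)^j\nabla^pu\bigr)(\bx+t\bxi)\bigr\|,\qquad
\varepsilon_\sigma:=\binom nm^{-1}|A|\,M_n\,\sigma^n .
\end{equation*}
The estimators \eqref{eq_rich} have the same mean, which lies within $\varepsilon_\sigma$ of $L_Au(\bx)$, and
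\begin{equation}\label{eq_high}
\bigl\|\overline{\cP}_\sigma[u]-\cP_0[u]\bigr\|\le\sqrt\kappa\,2^p\varepsilon_\sigma,\qquad
\E\bigl[\widetilde{\cP}_\sigma[u]^2\bigr]\le2n\kappa\,4^p|A|^2M_0^2 .
\end{equation}
\item[\textup{(b)}]
Let $u:\R^d\to\R$ be a Borel function of polynomial growth that is $C^{p+n}$ near $\bx$.
As $\sigma\to0$, both estimators have bias $\mathcal{O}(\sigma^n)$, and
\begin{gather*}
\Var\bigl[\overline{\cP}_\sigma[u]\bigr]=\Var\bigl[\cP_0[u]\bigr]+\mathcal{O}(\sigma^n),\\
\limsup_{\sigma\to0}\Var\bigl[\widetilde{\cP}_\sigma[u]\bigr]\le2n\kappa\,4^p|A|^2|\nabla^pu(\bx)|^2 .
\end{gather*}
\item[\textup{(c)}]
In both cases, $\Var[\cP_0[u]]\le\kappa\,4^p|A|^2|\nabla^pu(\bx)|^2$.
If $N>2p$, then also $\Var[\cP_0[u]]\le V_0-|L_Au(\bx)|^2$, where $V_0$ is the limiting variance \eqref{eq_V0} of the RSSE.
\end{itemize}
\end{theorem}

\begin{proof}
We prove the three parts in turn.

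\step{(i) Extrapolation}
For $\varphi\in C^n(\R)$, the quantity $\sum_kc_k\varphi(k\sigma)-\varphi(0)$ is $(-1)^{m+1}\binom nm^{-1}$ times the $n$-th central difference of $\varphi$ at $0$.
Hence
\begin{equation}\label{eq_central}
\sum_kc_k\varphi(k\sigma)-\varphi(0)=(-1)^{m+1}\binom nm^{-1}\sigma^n\int_{[-1/2,1/2]^n}\varphi^{(n)}\bigl(\sigma(t_1+\dots+t_n)\bigr)\,dt .
\end{equation}
Let $w(\by):=\sum_kc_k(k\sigma)^{-p}u(\bx+k\sigma\by)-T_p(\by)$.
Then $\nabla^pw(\bxi)$ is the left-hand side of \eqref{eq_central} for $\varphi(t)=\nabla^pu(\bx+t\bxi)$.
By Minkowski's inequality, $|A|\,\|\nabla^pw(\bxi)\|\le\varepsilon_\sigma$.

The difference $\overline{\cP}_\sigma[u]-\cP_0[u]$ is the PSE of $w$ with base point $0$ and step size $1$, and $\E\,\cP_0[u]=L_Au(\bx)$.
Theorem~\ref{thm_main}, applied to $w$, gives the bias bound and the first bound in \eqref{eq_high}.
Conditioning on $K$ shows that the two estimators have the same mean and that
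\begin{equation*}
\E\bigl[\widetilde{\cP}_\sigma[u]^2\bigr]=\Lambda\sum_k|c_k|\,\E\bigl[\cP_{k\sigma}[u]^2\bigr]\le\Lambda^2\kappa\,4^p|A|^2M_0^2 .
\end{equation*}
Since $\Lambda\le4^m/\binom{2m}{m}\le2\sqrt m$, part (a) follows.

\step{(ii) Localization}
Choose $\chi\in C_c^\infty(\R^d)$ equal to $1$ on a ball of radius $r_0$ about $\bx$ and supported where $u$ is $C^{p+n}$.
Part (a) applies to $\chi u$.
For this function, $M_n$ is bounded and $M_0\to|\nabla^pu(\bx)|$ as $\sigma\to0$.
All nodes lie within $m\sigma|\bzeta|$ of $\bx$.
So for $\sigma\le1$, either estimator applied to $(1-\chi)u$ is bounded in modulus by
\begin{equation*}
C\sigma^{-p}(1+|\bzeta|)^{C}\,\mathbf{1}_{\{|\bzeta|\ge r_0/(m\sigma)\}},
\end{equation*}
with $C$ independent of $\sigma$.
By the Gaussian tail of $\bzeta$, the $L^2$ norm of this variable decays faster than any power of $\sigma$.
This proves the assertions on the bias and on $\widetilde{\cP}_\sigma$, and it gives $\|\overline{\cP}_\sigma[u]-\cP_0[u]\|=\mathcal{O}(\sigma^n)$.
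The variance expansion follows because the standard deviation is $1$-Lipschitz on $L^2$.

\step{(iii) Comparison of the limits}
The first bound in (c) is \eqref{eq_var} for the polynomial $T_p$.
For the second, write $A(\bz)T_p(\bz)=\sum_{|\beta|=2p}b_\beta\bz^\beta$.
This is the part of degree $2p$ of the polynomial $H_AT_p$.
Therefore the Hermite coefficients of $H_AT_p$ of degree $2p$ are the $b_\beta$, and
\begin{equation}\label{eq_compare}
\E|A(\bZ)T_p(\bZ)|^2=\sum_{|\beta|=2p}\beta!\,b_\beta^2\le\Var[H_A(\bxi)T_p(\bxi)]=V_0 .
\end{equation}
If $N>2p$, then $|\cP_0[u]|\le|A(\bZ)T_p(\bZ)|$ by \eqref{eq_P0}.
Subtracting the squared mean completes the proof.
\end{proof}

For analytic functions the bias can be removed entirely, and no condition outside the ball of analyticity is needed.

\begin{theorem}\label{thm_complex}
Let $u$ be analytic with $|u|\le M$ in the complex ball of radius $r$ about $\bx$, and real at the real points of that ball.
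For all $n\ge p$, $A\in\cS_p$, and $\sigma\in(0,r)$, the estimator \eqref{eq_cse} satisfies
\begin{equation*}
\E\,\mathcal{C}_\sigma[u]=L_Au(\bx),\qquad
0\le\Var[\mathcal{C}_\sigma[u]]-V_1\le p!\,d^{\overline{p}}\,|A|^2M^2r^{-2p}\,(\sigma/r)^{2n},
\end{equation*}
where
\begin{equation*}
V_1:=\Var\bigl[d^{\overline{p}}A(\overline{\bW})T_p(\bW)\bigr]\le\min\bigl\{V_0,\ 4^p|A|^2|\nabla^pu(\bx)|^2\bigr\}-|L_Au(\bx)|^2 .
\end{equation*}
\end{theorem}

\begin{proof}
For $|t|<r$ we have $u(\bx+t\bW)=\sum_jt^jT_j(\bW)$, and Parseval's identity on circles gives $\sum_jr^{2j}|T_j(\bW)|^2\le M^2$.
As $n\ge p$, the positive integers congruent to $p$ modulo $n$ are $p+kn$ with $k\ge0$.
Hence, with uniform convergence,
\begin{equation*}
\mathcal{C}_\sigma[u]=\sum_{k\ge0}X_k,\qquad X_k:=\sigma^{kn}d^{\overline{p}}A(\overline{\bW})T_{p+kn}(\bW).
\end{equation*}
Replacing $\bW$ by $e^{\ii\theta}\bW$ preserves its law and multiplies $X_k$ by $e^{\ii kn\theta}$.
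So the $X_k$ are orthogonal, and $\E X_k=0$ for $k\ge1$.

The variables $|\bZ|$ and $\bW$ are independent, and $\E|\bZ|^{2j}=d^{\overline{j}}$.
By homogeneity, $\E X_0=\E[A(\overline{\bZ})T_p(\bZ)]=L_Au(\bx)$ and $\E|A(\bW)|^2=p!\,|A|^2/d^{\overline{p}}$.
It follows that
\begin{equation*}
\Var[\mathcal{C}_\sigma[u]]-V_1=\sum_{k\ge1}\E|X_k|^2\le(d^{\overline{p}})^2\,\E|A(\bW)|^2\;M^2r^{-2p}(\sigma/r)^{2n},
\end{equation*}
which is the stated bound.
Finally,
\begin{equation*}
\E|X_0|^2=\frac{(d^{\overline{p}})^2}{d^{\overline{2p}}}\,\E|A(\bZ)T_p(\bZ)|^2\le\E|A(\bZ)T_p(\bZ)|^2 .
\end{equation*}
The bound on $V_1$ follows from \eqref{eq_compare} and from \eqref{eq_hardy} with $F=T_p$.
\end{proof}

\subsection{Optimality of the number of evaluations}

We now show that no method with fewer than $2p$ real evaluations has the property established in Theorem~\ref{thm_main}.
In this subsection $\bx=0$.
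For $u\in\Pi_{2p}$ and $B\ge0$, put
\begin{equation*}
|u|_+:=\sum_{k=p+1}^{2p}|\nabla^ku(0)|,\qquad [u]_B:=|\nabla^pu(0)|+B\,|u|_+ .
\end{equation*}

\begin{definition}\label{def_stable}
An \emph{$N$-point method} evaluates $u$ at points $\by_1,\dots,\by_N\in\R^d$, each a measurable function of a random seed and of the earlier values.
Its output $\widehat T\in\cS_p$ is a measurable function of the seed and of all $N$ values.
The method is \emph{$C$-stable} if there is $B<\infty$ such that, for all $u\in\Pi_{2p}$ and $A\in\cS_p$,
\begin{equation}\label{eq_stable}
|\E\widehat T-\nabla^pu(0)|\le\tfrac12[u]_B,\qquad \Var\langle A,\widehat T\rangle\le C\,|A|^2[u]_B^2 .
\end{equation}
We write $C_*(N,d)$ for the infimum of such $C$ over all $N$-point methods, with $\inf\emptyset=\infty$.
\end{definition}

The definition allows adaptive nodes, nonlinear outputs, a constant relative bias, and a constant $B$ that depends arbitrarily on $d$.
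It also covers variance stability in the sense of~\cite{FWZZ}.
Indeed, consider a scheme $\sigma^{-p}\sum_jW_ju(\sigma\by_j)$ whose random tensors $W_j$ and nodes $\by_j$ depend on neither $\sigma$ nor $u$.
Suppose that, for each polynomial, its bias vanishes and its variance stays bounded as $\sigma\to0$.
By homogeneity, it is then almost surely zero on $\Pi_{p-1}$ and unbiased on $\Pi_p$.
So it satisfies \eqref{eq_stable} for any $C>0$ that bounds its normalized limiting variance.

\begin{theorem}\label{thm_lower}
Let $q=\lfloor p/2\rfloor$ and
\begin{equation*}
\rho:=\frac{1}{2^qq!}\prod_{j=1}^q(d+2j-1)\ \ge\ \frac{d^q}{2^qq!}.
\end{equation*}
Then $C_*(N,d)=\infty$ for $N\le p$, and
\begin{align}
\frac{1+\rho}{36N}-\frac{9}{4d_p}&\le C_*(N,d)\le2\cdot9^p\,p!\,d^{q}&&\text{for }p<N<2p,\label{eq_mid}\\
\frac{1}{36N}-\frac{9}{4d_p}&\le C_*(N,d)\le2\cdot4^p&&\text{for }N\ge2p.\label{eq_top}
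\end{align}
\end{theorem}

The number $2p$ enters through the following lemma.
For a combination of point evaluations, the lemma amounts to a known Cayley--Bacharach fact: a minimal set of at most $2p-1$ points whose evaluations are linearly dependent on $\Pi_{p-1}$ is collinear~\cite{BCD,LU}.
We need a form that survives passage to limits, so we give a direct proof by ranks.
For a linear functional $\lambda$ on $\Pi_{2p}$, let $\Theta(\lambda)\in\cS_p$ have the entries $\lambda(y_I)/p!$.
Then $\lambda(f)=\langle\Theta(\lambda),\nabla^pf\rangle$ whenever $f$ is homogeneous of degree $p$.

\begin{lemma}\label{lem_rank}
Suppose that $\lambda$ vanishes on $\Pi_{p-1}$ and that the bilinear form $(f,g)\mapsto\lambda(fg)$ on $\Pi_p\times\Pi_p$ has rank at most $N$.
If $N\le p$, then $\Theta(\lambda)=0$.
If $N<2p$, then $\Theta(\lambda)=c\,\bv^{\otimes p}$ for some $c\in\R$ and some unit vector $\bv\in\R^d$.
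\end{lemma}

\begin{proof}
Assume $\Theta:=\Theta(\lambda)\ne0$.
For $0\le k\le p$, let $r_k\ge1$ be the rank of the matrix $(\Theta_{IJ})$ with $I\in[d]^k$ and $J\in[d]^{p-k}$.
Split the matrix of the bilinear form into blocks according to the degrees $(k,l)$ of the monomials.
Blocks with $k+l<p$ vanish, and block $(k,p-k)$ has rank $r_k$.
Choosing an invertible $r_k\times r_k$ submatrix in each of the latter blocks produces an invertible block-triangular submatrix.
Hence
\begin{equation*}
N\ge r_0+\dots+r_p\ge p+1,
\end{equation*}
which proves the first assertion.

If $N<2p$, then $r_k=1$ for some $1\le k\le p-1$, since otherwise the sum is at least $2+2(p-1)$.
Thus $\Theta=U\otimes V$ with tensors $U,V$ of positive orders $k$ and $p-k$.
View tensors as multilinear forms.
Choose $\ba$ with $\Theta[\ba,\dots,\ba]\neq0$; then $U[\ba,\dots,\ba]$ and $V[\ba,\dots,\ba]$ are nonzero.
Let $\bv$ be a unit normal of the hyperplane $\{\bw:V[\bw,\ba,\dots,\ba]=0\}$.
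For $\bw\perp\bv$, exchanging the first and the $(k+1)$-th arguments of $\Theta$ gives
\begin{equation*}
U[\bw,\bz_2,\dots,\bz_k]\,V[\ba,\dots,\ba]=U[\ba,\bz_2,\dots,\bz_k]\,V[\bw,\ba,\dots,\ba]=0
\end{equation*}
for all $\bz_2,\dots,\bz_k\in\R^d$.
So $\Theta$ vanishes when its first argument, and by symmetry any argument, is orthogonal to $\bv$.
This means $\Theta=c\,\bv^{\otimes p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
For the lower bounds, we run a $C$-stable method on a random polynomial and bound what it can learn about one component.
The upper bounds are proved in the last step.

\step{(i) A random polynomial}
Give $\Pi_{2p}$ the Euclidean norm $|f|^2:=\sum_k|\nabla^kf(0)|^2$.
Let $u_-$, $t$, and $u_+$ be independent standard Gaussian elements of the spans of the monomials of degree $<p$, $=p$, and $>p$, respectively.
Put $e:=p-2q\in\{0,1\}$.
Independently, let $h$ be a standard Gaussian constant if $e=0$, and a linear form with standard Gaussian coefficients if $e=1$.
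Define
\begin{equation*}
s(\by):=\frac{\sqrt\rho}{p!}\,h(\by)\,|\by|^{2q}.
\end{equation*}
A homogeneous polynomial $f$ of degree $p$ satisfies $|f|^2=p!\,f(\partial)f$.
Also, $\Delta(h|\by|^{2j})=2j(d+2e+2j-2)\,h|\by|^{2j-2}$.
Therefore
\begin{equation}\label{eq_radial}
\bigl|\nabla^p\bigl(h|\by|^{2q}\bigr)\bigr|^2=p!\,2^qq!\,|h|^2\prod_{j=0}^{q-1}(d+2e+2j).
\end{equation}
Since $\E|h|^2=d^e$, the definition of $\rho$ gives
\begin{equation}\label{eq_s}
\E|s|^2=d_p=\E|t|^2,\qquad \E\bigl[(p!\,s(\bv))^2\bigr]=\rho\quad\text{for }|\bv|=1 .
\end{equation}
For $R\ge1$ and $\delta>0$, set
\begin{equation*}
u:=Ru_-+t+s+\delta u_+ .
\end{equation*}
The variable $[u]_B$ does not depend on $R$, and its second moment tends to $2d_p$ as $\delta\to0$.
We fix $\delta$ so that $\E\bigl([u]_B^2\bigr)\le\frac94d_p$.

\step{(ii) Bound on the information}
Collect the independent coordinates of $u_-,t,h,u_+$ in a standard Gaussian vector $G$, so that $u(\by)=\langle\phi(\by),G\rangle$ for a deterministic map $\phi$.
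Let $\mathcal{F}_j$ be generated by the seed and the first $j$ values, and put $\mathcal{F}:=\mathcal{F}_N$.
The point $\by_{j+1}$ is $\mathcal{F}_j$-measurable.
By induction on $j$, the conditional law of $G$ given $\mathcal{F}_j$ is therefore Gaussian with covariance $I-Q_j$, where $Q_j$ is the orthogonal projection onto the span of $\phi(\by_1),\dots,\phi(\by_j)$.
In particular, for every fixed vector $a$,
\begin{equation}\label{eq_posterior}
\bigl\|\E[\langle a,G\rangle\mid\mathcal{F}]\bigr\|^2=|a|^2-\E\langle a,(I-Q_N)a\rangle=\E|Q_Na|^2 .
\end{equation}

Let $\mathcal{K}_R$ be the set of deterministic functionals $\lambda$ on $\Pi_{2p}$ that are linear combinations of at most $N$ point evaluations and satisfy
\begin{equation}\label{eq_KR}
\E[\lambda(u)^2]=R^2\,\E[\lambda(u_-)^2]+|\Theta(\lambda)|^2+\E[\lambda(s)^2]+\delta^2\,\E[\lambda(u_+)^2]\le1 .
\end{equation}
Given $A\in\cS_p$, take $a$ with $\langle a,G\rangle=\langle A,\nabla^pt\rangle$.
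For fixed nodes, a unit vector $\sum_jw_j\phi(\by_j)$ corresponds to the functional $\lambda(f)=\sum_jw_jf(\by_j)$ in $\mathcal{K}_R$, and its inner product with $a$ is $\langle A,\Theta(\lambda)\rangle$.
The range of $Q_N$ has an orthonormal basis of at most $N$ such vectors.
Thus \eqref{eq_posterior} gives the first of the bounds
\begin{equation}\label{eq_info}
\bigl\|\E[\langle A,\nabla^pt\rangle\mid\mathcal{F}]\bigr\|^2\le N\sup_{\lambda\in\mathcal{K}_R}\langle A,\Theta(\lambda)\rangle^2,\qquad
\bigl\|\E[\nabla^pt\mid\mathcal{F}]\bigr\|^2\le N\sup_{\lambda\in\mathcal{K}_R}|\Theta(\lambda)|^2 .
\end{equation}
The second follows in the same way, by summing over an orthonormal basis of tensors $A$ before taking the supremum.

Now take any $R_i\to\infty$ and $\lambda_i\in\mathcal{K}_{R_i}$.
By \eqref{eq_KR}, the $\lambda_i$ are bounded in the finite-dimensional dual of $\Pi_{2p}$, and every limit point $\lambda$ vanishes on $\Pi_{p-1}$ and satisfies $|\Theta(\lambda)|^2+\E[\lambda(s)^2]\le1$.
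Each form $(f,g)\mapsto\lambda_i(fg)$ has rank at most $N$, and this property passes to the limit.
So Lemma~\ref{lem_rank} applies to $\lambda$.
For $N<2p$ it gives $\Theta(\lambda)=c\,\bv^{\otimes p}$, whence $\lambda(s)=c\,p!\,s(\bv)$.
By \eqref{eq_s},
\begin{equation}\label{eq_limit}
\Theta(\lambda)=c\,\bv^{\otimes p},\qquad|\bv|=1,\qquad c^2\le\frac1{1+\rho}.
\end{equation}
Consequently,
\begin{equation}\label{eq_beta}
\tau:=\limsup_{R\to\infty}\sup_{\lambda\in\mathcal{K}_R}|\Theta(\lambda)|^2\le
\begin{cases}
0,&N\le p,\\
(1+\rho)^{-1},&p<N<2p,\\
1,&N\ge2p.
\end{cases}
\end{equation}

\step{(iii) Lower bounds}
Apply \eqref{eq_stable} conditionally on $u$.
Since $\nabla^pu(0)=\nabla^pt+\nabla^ps$, the bias condition gives
\begin{equation*}
\E\langle\widehat T,\nabla^pt\rangle\ge d_p-\tfrac12\E\bigl([u]_B\,|t|\bigr)\ge d_p-\tfrac12\cdot\tfrac32\,d_p=\tfrac14d_p .
\end{equation*}
The conditional mean of $\widehat T$ has norm at most $\frac32[u]_B$.
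Summing the variance condition over an orthonormal basis of $\cS_p$, we get
\begin{equation*}
\E|\widehat T|^2\le\bigl(Cd_p+\tfrac94\bigr)\,\E\bigl([u]_B^2\bigr)\le\tfrac94d_p\bigl(Cd_p+\tfrac94\bigr).
\end{equation*}
As $\widehat T$ is $\mathcal{F}$-measurable, $\E\langle\widehat T,\nabla^pt\rangle\le\|\widehat T\|\,\|\E[\nabla^pt\mid\mathcal{F}]\|$.
Combining these bounds with \eqref{eq_info} and letting $R\to\infty$ yields
\begin{equation*}
1\le36N\tau\Bigl(C+\frac{9}{4d_p}\Bigr).
\end{equation*}
By \eqref{eq_beta}, this is impossible for $N\le p$, and otherwise it gives the lower bounds in \eqref{eq_mid} and \eqref{eq_top}.

\step{(iv) Upper bounds}
We use methods that are linear in $u$ and square integrable on $\Pi_{2p}$.
For such a method, the terms of degree greater than $p$ change $\widehat T$ in $L^2$ by at most a constant times $|u|_+$, which a large $B$ absorbs.
It is thus enough to consider $u\in\Pi_p$.
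For $N\ge2p$, define $\widehat T$ by $\langle A,\widehat T\rangle=\cP_1[u]$ and apply Theorem~\ref{thm_main}.

For $N>p$, use the forward difference
\begin{equation}\label{eq_forward}
\langle A,\widehat T\rangle:=\frac{H_A(\bxi)}{p!}\sum_{j=0}^p(-1)^{p-j}\binom pj\,u(j\bxi).
\end{equation}
On $\Pi_p$ it equals $H_A(\bxi)T_p(\bxi)$, which is unbiased.
Hypercontractivity~\cite[Chapter~5]{Janson} states that $\E[f(\bxi)^4]\le9^p(\E[f(\bxi)^2])^2$ for $f\in\Pi_p$.
With the Cauchy--Schwarz inequality and \eqref{eq_hermite}, it bounds the second moment by $9^pp!\,|A|^2\,\E[T_p(\bxi)^2]$.
By \eqref{eq_ibp} and the identity $\E f(\bxi)=(e^{\Delta/2}f)(0)$ for polynomials,
\begin{equation*}
\E[T_p(\bxi)^2]=\sum_{k=0}^p\frac{|\E\nabla^kT_p(\bxi)|^2}{k!}
=\sum_{j=0}^q\frac{|\Delta^j\nabla^{p-2j}T_p|^2}{4^j(j!)^2(p-2j)!}\le2d^q\,|\nabla^pu(0)|^2 ,
\end{equation*}
because each trace multiplies the squared Frobenius norm by at most $d$.
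This proves the upper bound in \eqref{eq_mid}.
\end{proof}

In Definition~\ref{def_stable}, as in every Stein estimator, the same evaluations serve all operators.
For $p\ge4$, the threshold $2p$ persists even when the method is designed for one operator.

\begin{proposition}\label{prop_single}
For all $p$ and $d$ there is $A\in\cS_p$ with $|A|=1$ and the following property.
Let $N<2p$, and let an $N$-point method with scalar output $\widehat L$ satisfy, for some $B<\infty$ and all $u\in\Pi_{2p}$,
\begin{equation*}
|\E\widehat L-L_Au(0)|\le B|u|_+,\qquad\Var[\widehat L]\le C\,[u]_B^2 .
\end{equation*}
Then $C+1\ge(1+\rho)/(144\,pNd)$, which is of order $d^{\lfloor p/2\rfloor-1}$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be a standard Gaussian element of $\cS_p$.
For unit vectors $\bv,\bw$,
\begin{equation*}
\E\bigl[(\Gamma(\bv)-\Gamma(\bw))^2\bigr]=2-2(\bv\cdot\bw)^p\le p\,|\bv-\bw|^2 .
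\end{equation*}
By the Sudakov--Fernique inequality~\cite[Theorem~7.2.11]{Vershynin}, of two centered Gaussian processes, the one with smaller mean square increments has the smaller expected supremum.
Comparing with $\sqrt p\,\bxi\cdot\bv$ gives $\E\max_{\bv}\Gamma(\bv)\le\sqrt{pd}$.
Since $\max|\Gamma(\bv)|\le|\Gamma(\mathbf{e}_1)|+\max\Gamma(\bv)-\min\Gamma(\bv)$, we obtain $\E\max_{\bv}|\Gamma(\bv)|\le3\sqrt{pd}$.
Comparing the $\ell^2$ and $\ell^1$ norms gives $\E|\Gamma|\ge\sqrt{2d_p/\pi}>\frac34\sqrt{d_p}$.
Hence some realization $A=\Gamma/|\Gamma|$ satisfies
\begin{equation*}
\max_{|\bv|=1}A(\bv)^2\le16\,pd/d_p .
\end{equation*}

Run the method on the random polynomial from the previous proof, and put $X:=\langle A,\nabla^pt\rangle$.
We have $\E[L_Au(0)X]=1$.
After decreasing $\delta$ if necessary, the bias condition gives $\E[\widehat LX]\ge\frac12$ for all $R$.
Also, $\E[\widehat L^2]\le\frac94(C+1)d_p$.
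By \eqref{eq_info} and \eqref{eq_limit},
\begin{equation*}
\frac14\le\frac94(C+1)\,d_p\,\limsup_{R\to\infty}\bigl\|\E[X\mid\mathcal{F}]\bigr\|^2\le\frac94(C+1)\,N\,\frac{16\,pd}{1+\rho}. \qedhere
\end{equation*}
\end{proof}

\section{Examples}\label{sec_examples}

We compare the two estimators on examples where the moments can be calculated; no simulation is involved.
In both examples $\bx=0$ and $u$ is a homogeneous polynomial of degree $p$.
For every $\sigma$, the RSSE then equals $H_A(\bxi)u(\bxi)$, just like the collinear rule \eqref{eq_forward}, and the PSE equals \eqref{eq_P0}.

\subsection{Derivative approximation}

Let $p=2q+e\ge2$ with $e\in\{0,1\}$, and take $u(\by)=y_1^e|\by|^{2q}$.
Fix any $\alpha$ with $|\alpha|=p$, padded with zeros as $d$ grows.
Since $|\bxi|^2/d\to1$ in every $L^k$ with $k<\infty$, the variance of the RSSE for $\partial^\alpha u(0)$ is
\begin{equation*}
V_0=\bigl(\Var[H_\alpha(\bxi)\xi_1^e]+o(1)\bigr)\,d^{2q},\qquad d\to\infty,
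\end{equation*}
with a positive leading coefficient.
By \eqref{eq_var} and \eqref{eq_radial}, the variance of the PSE is at most
\begin{equation*}
\kappa\,4^p\,\alpha!\,2^qq!\prod_{j=0}^{q-1}(d+2e+2j)=\mathcal{O}(d^q).
\end{equation*}
So the RSSE loses the full factor $d^{\lfloor p/2\rfloor}$ for every partial derivative.

\subsection{Polyharmonic operators}

Let $p=2q$, $L_A=\Delta^q$, $u(\by)=|\by|^{2q}$, and $a:=d/2$.
For $N=2p+1$, the PSE equals $|\sum_iZ_i^2|^{2q}$.
Its second moment is $\Delta^{2q}|\by|^{4q}=16^q(2q)!\,a^{\overline{2q}}$.

The Hermite weight is a Laguerre polynomial, $H_A(\bxi)=(-2)^qq!\,L_q^{(a-1)}(|\bxi|^2/2)$, and $|\bxi|^2/2$ has the Gamma law with shape $a$.
The connection formula $L_q^{(a-1)}=\sum_{i=0}^q(-1)^{q-i}\binom{2q}{q-i}L_i^{(a+2q-1)}$ and Laguerre orthogonality give
\begin{equation}\label{eq_ratio}
\frac{\E\bigl[\mathcal{E}_\sigma[u]^2\bigr]}{\E\bigl[\cP_\sigma[u]^2\bigr]}
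=\binom{2q}{q}^{-1}\sum_{i=0}^q\binom{2q}{q-i}^2\frac{(a+2q)^{\overline{i}}}{i!}.
\end{equation}
Table~\ref{tab} lists some values.
The two means agree, so the ratio of the variances is larger still.
This is a comparison of two general-purpose estimators; for $\Delta^q$ alone, a dedicated trace estimator such as that of~\cite{HuHTE} can do better than either.

\begin{table}[ht]
\centering
\caption{The second-moment ratio \eqref{eq_ratio} of the RSSE to the PSE, to three significant digits.}\label{tab}
\smallskip
\begin{tabular}{cccc}
\toprule
Operator & $d=10$ & $d=20$ & $d=100$\\
\midrule
$\Delta^2$ & $37.5$ & $60.8$ & $398$\\
$\Delta^3$ & $277$ & $486$ & $5.07\times10^3$\\
$\Delta^4$ & $2.11\times10^3$ & $3.92\times10^3$ & $6.06\times10^4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec_concl}

Variance-stable estimation of derivatives of order $p$ requires neither analyticity nor complex evaluations.
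An alternating sum over $2p$ real points in a random plane is unbiased for the Gaussian-smoothed derivative, and its variance is controlled by the $p$-th derivative alone, uniformly in the step size and the dimension.
Extrapolation gives a bias of any prescribed order, and a complex variant is exactly unbiased for analytic functions.
The lower bounds locate two thresholds for real evaluations: $p+1$ are needed for stability in the step size, and $2p$ for stability in the dimension.
We have not determined the best dependence of the variance constant on $p$ over all methods, and we have not tested the PSE in PINN training.

\begin{thebibliography}{99}
\small

\bibitem{BG}
K.~Balasubramanian and S.~Ghadimi, \emph{Zeroth-order nonconvex stochastic optimization: Handling constraints, high dimensionality, and saddle points}, Found. Comput. Math., 22 (2022), pp.~35--76.

\bibitem{BCD}
F.~Bastianelli, R.~Cortini, and P.~De Poi, \emph{The gonality theorem of Noether for hypersurfaces}, J. Algebraic Geom., 23 (2014), pp.~313--339.

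\bibitem{FWZZ}
S.~Fang, X.~Wang, H.~Zeng, and T.~Zhou, \emph{Variance stable Gaussian smoothing estimator for arbitrary high-order derivatives}, arXiv:2611.19909, 2026.

\bibitem{FangZeng}
S.~Fang and H.~Zeng, \emph{Efficient numerical evaluation of arbitrary high-order partial derivatives via algebraic decomposition}, arXiv:2611.02948, 2026.

\bibitem{FengWang}
Y.~Feng and T.~Wang, \emph{Stochastic zeroth order gradient and Hessian estimators: Variance reduction and refined bias bounds}, arXiv:2205.14737, 2022.

\bibitem{He}
D.~He et al., \emph{Learning physics-informed neural networks without stacked back-propagation}, in Proc. AISTATS, 2023.

\bibitem{HuHTE}
Z.~Hu, Z.~Shi, G.~E. Karniadakis, and K.~Kawaguchi, \emph{Hutchinson trace estimation for high-dimensional and high-order physics-informed neural networks}, Comput. Methods Appl. Mech. Engrg., 424 (2024), 116883.

\bibitem{HuBias}
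Z.~Hu, Z.~Yang, Y.~Wang, G.~E. Karniadakis, and K.~Kawaguchi, \emph{Bias-variance trade-off in physics-informed neural networks with randomized smoothing for high-dimensional PDEs}, arXiv:2311.15283, 2023.

\bibitem{Ito}
K.~It\^o, \emph{Complex multiple Wiener integral}, Japan. J. Math., 22 (1952), pp.~63--86.

\bibitem{Janson}
S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Jia}
Y.~Jia, D.~Ouyang, H.~Pham, and X.~Y. Zhou, \emph{A zeroth-order deep learning method for fully nonlinear parabolic partial differential equations with unknown coefficients}, arXiv:2606.24999, 2026.

\bibitem{JYK}
W.~Jongeneel, M.-C. Yue, and D.~Kuhn, \emph{Small errors in random zeroth-order optimization are imaginary}, SIAM J. Optim., 34 (2024); arXiv:2103.05478.

\bibitem{LU}
J.~Levinson and B.~Ullery, \emph{A Cayley--Bacharach theorem and plane configurations}, arXiv:2102.08525, 2021.

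\bibitem{LM}
J.~N. Lyness and C.~B. Moler, \emph{Numerical differentiation of analytic functions}, SIAM J. Numer. Anal., 4 (1967), pp.~202--210.

\bibitem{Pisier}
G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, pp.~167--241.

\bibitem{PT}
B.~T. Polyak and A.~B. Tsybakov, \emph{Optimal order of accuracy of search algorithms in stochastic optimization}, Probl. Inf. Transm., 26 (1990), pp.~126--133.

\bibitem{Qiu}
J.~Qiu, Z.~Hong, R.~Xu, and Y.~Shu, \emph{Revisiting zeroth-order Hessian approximation: A single-step policy optimization lens}, arXiv:2605.30960, 2026.

\bibitem{Raissi}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis, \emph{Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys., 378 (2019), pp.~686--707.

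\bibitem{Rudin}
W.~Rudin, \emph{Function Theory in the Unit Ball of $\Cx^n$}, Springer, 1980.

\bibitem{Shamir}
O.~Shamir, \emph{An optimal algorithm for bandit and zero-order convex optimization with two-point feedback}, J. Mach. Learn. Res., 18 (2017), no.~52, pp.~1--11.

\bibitem{Shi}
Z.~Shi, Z.~Hu, M.~Lin, and K.~Kawaguchi, \emph{Stochastic Taylor derivative estimator: Efficient amortization for arbitrary differential operators}, Adv. Neural Inf. Process. Syst., 37 (2024), pp.~122316--122353.

\bibitem{Stein}
C.~M. Stein, \emph{Estimation of the mean of a multivariate normal distribution}, Ann. Statist., 9 (1981), pp.~1135--1151.

\bibitem{Vershynin}
R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Walsh}
J.~L. Walsh, \emph{A mean value theorem for polynomials and harmonic polynomials}, Bull. Amer. Math. Soc., 42 (1936), pp.~923--930.

\bibitem{Wang}
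T.~Wang, \emph{On sharp stochastic zeroth-order Hessian estimators over Riemannian manifolds}, Inf. Inference, 12 (2023), pp.~787--813.

\end{thebibliography}

\end{document}
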